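\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CB}{\mathcal B}
\newcommand{\CE}{\mathcal E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CN}{\mathcal N}
\newcommand{\CP}{\mathcal P}
\newcommand{\CR}{\mathcal R}
\newcommand{\nr}[1]{\|#1\|_{\rho_X}}
\newcommand{\nh}[1]{\|#1\|_{\CH}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\title{Optimal and Dimension-Free Rates for\\ Hyper-Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a linear representation together with a kernel predictor is one of the simplest ways to exploit compositional structure. For multi-index models with $d_*$ indices in dimension $D$, Huang, Labarri\`ere, De Vito, Poggio and Rosasco proved that the resulting method, hyper-kernel ridge regression (HKRR), has excess risk $O(Dd_*m^{-\theta\zeta})$ for $\zeta<r/(r+d_*)$. Here $m$ is the sample size, $r$ the smoothness of the kernel and $\theta\le1$ the source exponent. We determine the minimax risk under their assumptions, up to constants independent of both $m$ and $D$. HKRR attains it when $\theta>2r/(2r+d_*)$, and for every $\theta$ once its predictions are truncated. For $\theta=1$ and fixed $D$, the rate is $m^{-(2r+d_*)/(2r+2d_*)}$, which is faster than the rate they conjectured to be optimal. Moreover, HKRR achieves the rate $m^{-\theta/(1+\theta)}$ with no dependence on $D$.
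\end{abstract}

\section{Introduction}

A common explanation for the performance of deep networks in high dimension is \textbf{compositionality}. A target built from functions of few variables should need few samples, provided that the learning method can discover those variables. Sample complexity makes this explanation quantitative. A generic $r$-smooth function of $D$ variables can be learned only at the rate $m^{-2r/(2r+D)}$ \cite{stone}, whereas for compositional targets the exponent depends on the dimensions of the constituent functions \cite{bb,sh}.

The multi-index model (MIM), in which the target depends on $d_*$ linear features of the input, is the basic example. Hyper-kernel ridge regression (HKRR) learns it by minimizing the objective of kernel ridge regression (KRR) jointly over a predictor and a linear map. The method has roots in \cite{pg,fbj}, and its sample complexity was studied by Huang et al.\ \cite{huang}. Their main theorem bounds the excess risk by a multiple of $Dd_*m^{-\theta\zeta}$ for every $\zeta<r/(r+d_*)$. For $\theta=1$, they conjecture that the optimal rate is $m^{-2r/(2r+d_*)}$ and leave a sharper analysis open \cite[Remark 4]{huang}.

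Our main contribution is to identify the optimal rate in this setting, jointly in $m$ and $D$. With $p=d_*/(2r+d_*)$, it is
\begin{equation}\label{eq:rate}
\CE(m,D)=\max\left\{m^{-\frac{\theta}{\theta+p}},\ \min\left\{\frac Dm\log\Bigl(e+\frac{m}{D^{1+r\theta}}\Bigr),\ m^{-\frac{\theta}{1+\theta}}\right\}\right\}.
\end{equation}
The first entry is the cost of learning the nonlinear function. For $\theta=1$, it is smaller than the conjectured rate. The second entry is the cost of learning the linear map. It does not multiply the first, and it stays bounded as $D\to\infty$.

We prove that the estimator of \cite{huang}, without modification, has excess risk of order at most $\CE(m,D)+(\log^3m/m)^\theta$. The second term is negligible for $\theta>1-p$, and in general it is unavoidable apart from its logarithm. Truncating the predictions removes it. We also prove a minimax lower bound matching \eqref{eq:rate}, and we cover Nystr\"om approximation and hold-out tuning.

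The main tool is a structural result. On any finite set of inputs, the hypothesis class of HKRR is close to a union of images of polynomial maps, whose degree depends only on $r$. Counting sign patterns of polynomials then controls both the noise and the passage from the sample to the population, without extra logarithmic factors.

Section~\ref{sec:back} fixes notation and Section~\ref{sec:hkrr} describes the estimators. Section~\ref{sec:res} states the results and compares them with earlier work, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Background}\label{sec:back}

\paragraph{Statistical learning.} We observe $m$ independent pairs $(x_i,y_i)$ with law $\rho$ on $\R^D\times\R$, and we denote the input marginal by $\rho_X$. The risk $\CR(f)=\EE(f(x)-y)^2$ is minimized by $f_*(x)=\EE[y\mid x]$, and
\[
\CR(f)-\CR(f_*)=\nr{f-f_*}^2,
\]
where $\nr{\cdot}$ is the norm of $L_2(\rho_X)$. For $v\in\R^n$ we write $\|v\|_n^2=\frac1n\sum_iv_i^2$. Given $n$ inputs, we use the same notation for a function, identified with its vector of values. Unmarked norms are Euclidean.

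\paragraph{Kernels.} Let $k$ be a continuous positive semidefinite kernel on $\R^d$, with reproducing kernel Hilbert space (RKHS) $\CH$. We write $k_z=k(\cdot,z)$, so that $g(z)=\langle g,k_z\rangle_\CH$. Let $Z$ be the closed unit ball of $\R^d$, and let $\CB$ be the set of $d\times D$ matrices of operator norm at most one. For $B\in\CB$ and bounded inputs, define the operator
\[
(L_Bf)(x)=\int k(Bx,Bx')f(x')\,\mathrm d\rho_X(x')\quad\text{on }L_2(\rho_X).
\]

\section{Hyper-kernel ridge regression}\label{sec:hkrr}

For $\lambda>0$, the HKRR estimator is $\hat f_\lambda=\hat g\circ\hat B$, where $(\hat B,\hat g)$ is any minimizer over $\CB\times\CH$ of
\begin{equation}\label{eq:hkrr}
\widehat\CR_\lambda(B,g)=\frac1m\sum_{i=1}^m\bigl(g(Bx_i)-y_i\bigr)^2+\lambda\nh g^2 .
\end{equation}
This is the estimator of \cite{huang}, because the RKHS norm of $f$ for the kernel $k(B\cdot,B\cdot)$ is the least value of $\nh g$ with $f=g\circ B$. For fixed $B$, the problem is KRR. Its solution lies in the span of the $k_{Bx_i}$, and its value is $\lambda\mathbf y^\top(\hat K^B+\lambda mI)^{-1}\mathbf y$, where $\hat K^B_{ij}=k(Bx_i,Bx_j)$. This value is continuous in $B$, so a minimizer exists.

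We consider two variants, both of which appear in \cite{huang}. If $|y|\le M$, the \emph{truncated} estimator is $T_M\hat f_\lambda$, where $T_Mf=\max\{-M,\min\{f,M\}\}$. For the \emph{Nystr\"om} estimator, we draw $\tilde m$ inputs $\tilde x_j$ uniformly without replacement from the sample and restrict \eqref{eq:hkrr} to pairs with $g\in\operatorname{span}\{k_{B\tilde x_j}:j\le\tilde m\}$. We denote by $\hat f_{\lambda,\tilde m}$ the predictor of any such pair whose objective is within $1/m$ of the restricted infimum.

\section{Theoretical results of HKRR for learning MIMs}\label{sec:res}

We first bound the excess risk of HKRR and of its truncation (Theorems~\ref{thm:main} and~\ref{thm:trunc}). Lower bounds follow in Theorem~\ref{thm:lower}. Theorems~\ref{thm:nys} and~\ref{thm:cv} treat Nystr\"om approximation and adaptivity. Except in Theorem~\ref{thm:cv}, we take $d=d_*$.

\subsection{Excess risk bounds}

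\begin{ass}\label{ass}
Let $d_*<D$.
\begin{enumerate}[label=1.\arabic*]
\item (Bounded data). Almost surely, $\|x\|\le1$ and $|y|\le M$.
\item (Smoothness). Let $r\ge1$ be real and $\ell=\lceil r\rceil-1$. Every $g\in\CH$ is of class $C^\ell$, and for some $\kappa>0$ independent of $g$ and all $z,z'\in Z$,
\begin{align*}
|\partial^\alpha g(z)|&\le\kappa\nh g&&(|\alpha|\le\ell),\\
|\partial^\alpha g(z)-\partial^\alpha g(z')|&\le\kappa\nh g\|z-z'\|^{r-\ell}&&(|\alpha|=\ell).
\end{align*}
\item (Source condition). $f_*=L_{B_*}^{\theta/2}u_*$ for some $B_*\in\CB$, $\theta\in(0,1]$ and $\nr{u_*}\le R$.
\end{enumerate}
\end{ass}

Conditions 1.1 and 1.3 are those of \cite{huang}. That paper assumes $k\in C^r$ for an integer $r$, and uses this in the sense of \cite[Definition 4.35]{sc}: the derivatives $\partial^{\alpha,\alpha}k$ are continuous for $|\alpha|\le r$. Every $g\in\CH$ is then $C^r$, with $|\partial^\alpha g(z)|^2\le\partial^{\alpha,\alpha}k(z,z)\nh g^2$ \cite[Corollary 4.36]{sc}. Hence 1.2 holds with the same $r$.

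Throughout, $C$ and $c$ denote positive constants that depend only on $d_*,r,\kappa,M,R,\theta$. They never depend on $m,D,\lambda,\delta$ or $\rho$. Recall that $p=d_*/(2r+d_*)$, and set
\begin{gather*}
\CK(\lambda)=\lambda^{-p}+D\log\Bigl(e+\frac{\lambda^{-1/r}}{D}\Bigr),\qquad
\CN(\lambda)=\min\{\CK(\lambda),\lambda^{-1}\},\\
\lambda_*=\CE(m,D)^{1/\theta}.
\end{gather*}
The quantity $\CN(\lambda)$ acts as an effective dimension for the whole family of hyper-kernels. The next two theorems are proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $m\ge100$, $\log^3m/m\le\lambda\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\CR(\hat f_\lambda)-\CR(f_*)\le C\log^2(e/\delta)\Bigl(\lambda^\theta+\frac{\CN(\lambda)}m\Bigr).
\end{equation}
For $\lambda=\max\{\lambda_*,\log^3m/m\}$, the right-hand side is at most
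\[
C\log^2(e/\delta)\Bigl(\CE(m,D)+\bigl(\log^3m/m\bigr)^\theta\Bigr),
\]
and the last term can be omitted if $\theta>1-p$.
\end{thm}

\begin{thm}\label{thm:trunc}
Under Assumption~\ref{ass}, for all $m\ge1$ and $\lambda\in[\lambda_*/2,\lambda_*]$,
\[
\EE\,\CR(T_M\hat f_\lambda)-\CR(f_*)\le C\,\CE(m,D).
\]
\end{thm}

\begin{rem}[Beyond the conjectured rate]
For fixed $D$, the exponent in Theorem~\ref{thm:main} is $\theta\min\{1,1/(\theta+p)\}$, up to logarithms. It is at least $\theta(2r+d_*)/(2r+2d_*)$, so it exceeds the limiting exponent $\theta r/(r+d_*)$ of \cite[Theorem 1]{huang} for all values of the parameters. For $\theta=1$, the earlier exponent, the conjectured one and ours are ordered as
\[
\frac{2r}{2r+2d_*}<\frac{2r}{2r+d_*}<\frac{2r+d_*}{2r+2d_*}.
\]
This does not conflict with the lower bound of \cite{stone}. A Hilbert ball contained in a H\"older ball is much smaller than the H\"older ball: in $L_2$ of any probability measure, it behaves as if it had $d_*/2$ more derivatives (Lemma~\ref{lem:subspace}).
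\end{rem}

\begin{rem}[No dependence on the ambient dimension]
Since $\CN(\lambda)\le1/\lambda$, the choice $\lambda=m^{-1/(1+\theta)}$ gives the rate $m^{-\theta/(1+\theta)}$ uniformly in $D$. For $\theta=1$, HKRR thus learns at the rate $m^{-1/2}$ even when $D\gg m$. The bound of \cite{huang} does not tend to zero once $D\ge m^{\theta r/(r+d_*)}$.
\end{rem}

\begin{rem}[The cost of the linear map]
The second entry of \eqref{eq:rate} has three regimes. It exceeds $D/m$ by a logarithmic factor for $D\ll m^{1/(1+r\theta)}$. It is of order $D/m$ for $m^{1/(1+r\theta)}\le D\le m^{1/(1+\theta)}$. For larger $D$ it is constant in $D$.
\end{rem}

\subsection{Optimality}

Let $\mathfrak P(k,D)$ be the set of laws satisfying 1.1 and 1.3 with given $M,R,\theta$. The Mat\'ern kernel of index $r$ is $k(z,z')=\phi(\|z-z'\|)$ with $\phi(t)=t^rK_r(t)$, where $K_r$ is the modified Bessel function of the second kind. The following theorem is proved in Appendix~\ref{app:lower}.

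\begin{thm}\label{thm:lower}
Let $m\ge2$ and $D>d_*$.
\begin{enumerate}[label=(\alph*)]
\item For every $r\ge1$ and $\kappa>0$, there is a $C^\infty$ kernel $k$ satisfying 1.2 such that
\begin{equation}\label{eq:lower}
\inf_{\hat f}\sup_{\rho\in\mathfrak P(k,D)}\PP\bigl\{\CR(\hat f)-\CR(f_*)\ge c\,\CE(m,D)\bigr\}\ge\frac1{20},
\end{equation}
where the infimum is over all estimators. This kernel may depend on $m$ and $D$.
\item If $r>1$ is not an integer, the Mat\'ern kernel of index $r$ satisfies 1.2 for some $\kappa$, and \eqref{eq:lower} holds for this fixed kernel.
\item For the kernel in (b), there is $\rho\in\mathfrak P(k,D)$ such that, with probability at least $1/4$,
\[
\inf_{\lambda>0}\CR(\hat f_\lambda)-\CR(f_*)\ge c\,m^{-\theta}.
\]
\end{enumerate}
\end{thm}

By (a) and (b), Theorem~\ref{thm:trunc} is sharp up to constants, and so is Theorem~\ref{thm:main} for $\theta>1-p$ and fixed $\delta$. By (c), the rate in Theorem~\ref{thm:main} is sharp for the untruncated estimator at every $\theta$, up to the factor $\log^{3\theta}m$ in its last term.

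\subsection{Nystr\"om approximation}

The improved bound survives subsampling. The proof is in Appendix~\ref{app:nys}.

\begin{thm}\label{thm:nys}
In the setting of Theorem~\ref{thm:main}, let $\lambda^{-1}\log^3m\le\tilde m\le m$. Then \eqref{eq:main} holds for $\hat f_{\lambda,\tilde m}$ with probability at least $1-\delta$.
\end{thm}

For instance, when $\theta=1$, a number of centers of order $\sqrt m\log^3m$ gives the rate $m^{-1/2}$ in every ambient dimension.

\subsection{Adaptivity}

Fix a continuous kernel $k^{(d)}$ on $\R^d$ for each $d$. Compute the truncated HKRR estimator for each $(d,\lambda)$ in
\[
\Gamma=\{1,\dots,\min(D,m)\}\times\{2^{-j}:j=0,\dots,m\}.
\]
Let $\hat f_{\rm cv}$ be the one with the least squared error on an independent validation sample of size $m$. This procedure does not use $d_*$, $r$, $\theta$ or $R$. The proof of the next result is in Appendix~\ref{app:cv}.

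\begin{thm}\label{thm:cv}
If Assumption~\ref{ass} holds for $k^{(d_*)}$, then $\EE\,\CR(\hat f_{\rm cv})-\CR(f_*)\le C\,\CE(m,D)$.
\end{thm}

\subsection{Comparison with other works}

The closest work is \cite{huang}, from which we take the estimator, the assumptions and the two extensions above. Its analysis uses uniform covering numbers, and it suggests $L_2$ estimates and localization as a way forward. Related objectives are studied in \cite{fbj,chen} with the aim of recovering the subspace. More recently, subspace recovery from the gradients of KRR was analyzed for hypercube inputs in \cite{zhu}, and norm-constrained networks for sparse compositional targets in \cite{hfrp}. We know of no earlier improvement of \cite[Theorem 1]{huang} under its own assumptions.

Other estimators have been analyzed for MIMs with Lipschitz or H\"older links \cite{bach,klock,bb}. In particular, Baraud and Birg\'e \cite{bb} use model selection to obtain the sum of a $d_*$-dimensional nonparametric rate and a term of order $D\log m/m$. The additive form of \eqref{eq:rate} is therefore familiar. Their function class and normalization differ from ours, and their result does not concern HKRR.

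For a fixed kernel with eigenvalues of order $j^{-1/p}$, the rate $m^{-\theta/(\theta+p)}$ is classical \cite{cdv,shs,fs}. The value of truncation for poorly approximated targets or unfavorable designs is also known \cite{shs,gkkw,jco,mvz}. The decay $j^{-1-2r/d}$ for smooth positive definite kernels, which explains our value of $p$, goes back to \cite{reade,kuhn}. The difficulty for HKRR is that the leading eigenspaces move with $B$. Lemma~\ref{lem:poly} shows that one subspace serves a whole neighborhood of matrices.

Several other ingredients are borrowed. Lemma~\ref{lem:global} is an instance of Maurer's chain rule \cite{maurer}, and Lemma~\ref{lem:iso} applies a theorem of Srebro, Sridharan and Tewari \cite{sst}. Lemma~\ref{lem:net} follows the volume proof of the dual Sudakov inequality \cite[Section 3.3]{lt}. Lemma~\ref{lem:pack} uses Dudley's random extraction argument \cite{dudley}; it is related to the covering bounds of \cite{zk}, which contain a logarithm of the dimension of the surrounding space. Lemma~\ref{lem:block} combines Vapnik--Chervonenkis symmetrization with blocks of observations, in the spirit of \cite{mendelson}.

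\section{Conclusion}\label{sec:concl}

We have determined the minimax risk for MIMs under the assumptions of \cite{huang}, for every sample size and ambient dimension. HKRR attains it, with truncation needed only when $\theta\le1-p$. As in \cite[Theorem 1]{huang}, the guarantees concern global minimizers of a nonconvex objective, and we do not show that gradient methods reach them. We have also not optimized the dependence of the constants on $d_*$, nor the logarithm in the last term of Theorem~\ref{thm:main}.

\appendix

\section{Preliminary lemmas and proofs of Theorems~\ref{thm:main} and~\ref{thm:trunc}}

In the appendices, $d=d_*$ and $\tau=\log(e/\delta)\ge1$. Assumption~\ref{ass} is in force in this appendix. All inputs lie in the unit ball of $\R^D$, and we take a version of $f_*$ bounded by $M$. Since $\CH$ is separable, the events below that quantify over $(B,g)$ are measurable after completing the probability space.

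For $\lambda\in(0,1]$, both $\CK(\lambda)$ and $\CN(\lambda)$ are nonincreasing and at least one. For $u\in(0,1]$ and $a\ge0$, we have $\log(e+u^{-1/r}a)\le(1+\log\frac1u)\log(e+a)$ and $1+\log\frac1u\le p^{-1}u^{-p}$. Therefore
\begin{equation}\label{eq:scale}
\CK(u\lambda)\le p^{-1}u^{-p}\,\CK(\lambda).
\end{equation}

\subsection{Known results}

\paragraph{Sign patterns.} Any $J\ge N$ polynomials of degree at most $\nu\ge1$ in $N$ real variables realize at most $(8e\nu J/N)^N$ sign vectors in $\{-1,0,1\}^J$ \cite{warren,gj}. Adding zero polynomials gives the bound $(8e\nu(1+J/N))^N$ for every $J$. Since $\log(1+J/N)\le\log(1/\beta)+\beta J/N$ for $\beta\in(0,1]$,
\begin{equation}\label{eq:warren}
\log(\text{number of sign vectors})\le N\log(8e\nu/\beta)+\beta J .
\end{equation}

\paragraph{Subgaussian processes.} For bounded $W\subset\R^n$, let $\omega(W)=\EE\sup_{v\in W}\langle\gamma,v\rangle$, where $\gamma$ is a standard Gaussian vector. Dudley's inequality bounds $\omega(W)$ by an absolute constant times $\int_0^\infty\sqrt{\log N(W,\epsilon)}\,\mathrm d\epsilon$, where $N(W,\epsilon)$ is the Euclidean covering number.

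Let $\|X\|_{\psi_2}=\inf\{a>0:\EE e^{X^2/a^2}\le2\}$. Suppose that $(X_v)_{v\in W}$ has continuous paths and $\|X_v-X_{v'}\|_{\psi_2}\le a\|v-v'\|$. Generic chaining and Talagrand's majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{ver} give, for $u\ge0$ and with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:tal}
\sup_{v,v'\in W}|X_v-X_{v'}|\le Ca\bigl(\omega(W)+u\operatorname{diam}W\bigr).
\end{equation}

\paragraph{Comparison of norms.} Let $\mathcal F$ be a class of functions bounded by $b$, and let
\[
\mathfrak R_n=\sup_{x_1,\dots,x_n}\EE\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_i\varepsilon_if(x_i)\Bigr|,
\]
with independent uniform signs $\varepsilon_i$. Apply \cite[Theorem 1]{sst} to the loss $t\mapsto t^2$. For $n\ge3$ independent inputs, it gives with probability at least $1-\delta$
\begin{equation}\label{eq:sst}
\nr f^2\le2\|f\|_n^2+C\bigl(\mathfrak R_n^2\log^3n+b^2\tau/n\bigr)\qquad\text{for all }f\in\mathcal F.
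\end{equation}
The constants in \eqref{eq:tal} and \eqref{eq:sst} are absolute. Finally, for i.i.d.\ variables $V_i\in[0,b]$, Bernstein's inequality gives with probability at least $1-\delta$
\begin{equation}\label{eq:bern}
\sum_{i=1}^nV_i\le2n\,\EE V_1+2b\tau .
\end{equation}

\subsection{RKHS and the source condition}

The following facts are standard.

\begin{lem}\label{lem:source}
\begin{enumerate}[label=(\alph*)]
\item For each $\lambda>0$ there is $g_\lambda\in\CH$ with
\[
\nr{g_\lambda\circ B_*-f_*}^2+\lambda\nh{g_\lambda}^2\le R^2\lambda^\theta .
\]
\item Every $f=g\circ B$ can be written as $L_B^{\theta/2}u$ with $\nr u\le\nr f^{1-\theta}\nh g^\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
The operator $S:\CH\to L_2(\rho_X)$, $Sg=g\circ B$, is Hilbert--Schmidt, and $L_B=SS^*$. Let $s_j>0$ be the nonzero eigenvalues of $L_B$. Subscripts $j$ denote coefficients in the corresponding orthonormal eigenvectors.

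For (a), take $B=B_*$ and $g_\lambda=S^*(L_{B_*}+\lambda)^{-1}f_*$. The left-hand side equals $\sum_j\lambda s_j^\theta u_{*,j}^2/(s_j+\lambda)\le R^2\lambda^\theta$.

For (b), $f=Sg$ lies in the closed span of these eigenvectors, and $\sum_jf_j^2/s_j\le\nh g^2$. H\"older's inequality gives $\sum_jf_j^2s_j^{-\theta}\le\nr f^{2(1-\theta)}\nh g^{2\theta}$.
\end{proof}

\subsection{Approximation of the hyper-RKHS by polynomial maps}

The first lemma is the trace argument behind the eigenvalue bounds of \cite{reade,kuhn}, applied to all derivatives at once.

\begin{lem}\label{lem:subspace}
Let $z_1,\dots,z_n\in Z$ and $h\in(0,1]$. There is a subspace $V\subset\CH$ with $\dim V\le Ch^{-d}$ such that, for all $g\in V^\perp$,
\[
\frac1n\sum_{i=1}^n\sum_{|\alpha|\le\ell}h^{2|\alpha|}|\partial^\alpha g(z_i)|^2\le Ch^{2r+d}\nh g^2 .
\]
\end{lem}
\begin{proof}
Take an $h$-net of $Z$ with at most $Ch^{-d}$ points. Let $V_0$ be spanned by the representers of the functionals $g\mapsto\partial^\alpha g(z)$, for $z$ in the net and $|\alpha|\le\ell$. For $g\in V_0^\perp$, Taylor's formula at the nearest net point gives
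\[
|\partial^\alpha g(z)|\le Ch^{r-|\alpha|}\nh g\qquad(z\in Z,\ |\alpha|\le\ell).
\]
Thus each functional $g\mapsto h^{|\alpha|}\partial^\alpha g(z_i)$ has norm at most $Ch^r$ on $V_0^\perp$. On this subspace, the quadratic form in the statement is therefore given by a positive finite-rank operator of trace at most $Ch^{2r}$.

Obtain $V$ by adding to $V_0$ the leading $\lceil h^{-d}\rceil$ eigenvectors of this operator, or its whole range if the rank is smaller. Each remaining eigenvalue is at most $Ch^{2r}h^d$.
\end{proof}

\begin{lem}\label{lem:net}
Fix inputs $x_1,\dots,x_n$, let $q=2r(2r+d)/d$, and define the seminorm $|A|_q=(\frac1n\sum_i\|Ax_i\|^q)^{1/q}$ on $\R^{d\times D}$. For every $\eta>0$, there is an $\eta$-net $\CB_0\subset\CB$ for this seminorm with
\[
\log|\CB_0|\le CD\log\bigl(e+1/(D\eta^2)\bigr).
\]
\end{lem}
\begin{proof}
Let $G$ be a standard Gaussian $d\times D$ matrix. Since $Gx_i\sim N(0,\|x_i\|^2I_d)$, we have $\EE|G|_q\le C$. The Frobenius norm $\|G\|_F$ is independent of $G/\|G\|_F$ and has mean at least $c\sqrt D$. Hence a uniform point $U$ of the Frobenius unit ball $E$ satisfies $\EE|U|_q\le C/\sqrt D$. By Markov's inequality, for a suitable constant $C_0$, the set
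\[
E_0=\{A\in E:|A|_q\le C_0/\sqrt D\}
\]
has at least half the volume of $E$.

Let $\CB_0\subset\CB$ have pairwise distances greater than $\eta$, and put $u=\eta\sqrt D/(2C_0)$. The sets $B+uE_0$, $B\in\CB_0$, are disjoint and lie in $(\sqrt d+u)E$. Thus $|\CB_0|\le2(1+\sqrt d/u)^{dD}$. A maximal such set is the required net.
\end{proof}

\begin{lem}\label{lem:poly}
Fix inputs $x_1,\dots,x_n$ and $\mu\in(0,1]$. There is a family $\CP$ of polynomial maps into $\R^n$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\log|\CP|\le C\CK(\mu)$. Each map has at most $C\CK(\mu)$ real variables and degree at most $\ell+1$.
\item For every $(B,g)\in\CB\times\CH$, some point $v$ in the image of some $P\in\CP$ satisfies $\|g\circ B-v\|_n^2\le\mu\nh g^2$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:scale}, it suffices to prove (b) with $C\mu$ in place of $\mu$. Put $h=\mu^{1/(2r+d)}$ and $\eta=\mu^{1/(2r)}$. With $q$ as in Lemma~\ref{lem:net}, we have
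\[
h^{2r+d}=\eta^{2r}=(\eta/h)^q=\mu,\qquad h^{-d}=\mu^{-p},\qquad q\ge2r .
\]
For each $B_0$ in the $\eta$-net of Lemma~\ref{lem:net}, let $V$ be given by Lemma~\ref{lem:subspace} for the points $z_i=B_0x_i$. Define
\[
P(g_1,A)_i=\sum_{|\alpha|\le\ell}\frac{\partial^\alpha g_1(z_i)}{\alpha!}(Ax_i)^\alpha,\qquad(g_1,A)\in V\times\R^{d\times D}.
\]
In any basis of $V$, these are polynomial maps satisfying (a).

For (b), assume $\nh g=1$ by homogeneity. Choose $B_0$ so that $A=B-B_0$ has $|A|_q\le\eta$. Write $g=g_1+g_2$ with $g_1\in V$ and $g_2\in V^\perp$. Taylor's formula gives
\[
|g(Bx_i)-P(g_1,A)_i|\le C\|Ax_i\|^r+Q_i,\qquad Q_i=\sum_{|\alpha|\le\ell}|\partial^\alpha g_2(z_i)|\,\|Ax_i\|^{|\alpha|}.
\]
The first term has mean square at most $C|A|_q^{2r}\le C\mu$. By Lemma~\ref{lem:subspace}, the indices with $\|Ax_i\|\le h$ contribute at most $Ch^{2r+d}=C\mu$ to $\frac1n\sum_iQ_i^2$. By Markov's inequality, the other indices form a fraction at most $(\eta/h)^q=\mu$. For these, $Q_i\le C$, because $\|Ax_i\|\le2$ and $\nh{g_2}\le1$.
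\end{proof}

\subsection{Gaussian complexity of the hyper-RKHS}

The next bound does not depend on $n$ or on the coefficients of the polynomials.

\begin{lem}\label{lem:pack}
Let $P:\R^N\to\R^n$ be a polynomial map of degree at most $\nu$, and let $u\in(0,1]$. If $S$ points of its image lie in a ball of radius $t>0$ and have pairwise distances at least $ut$, then
\[
\log S\le2N\log(224e\nu/u)+2 .
\]
\end{lem}
\begin{proof}
Assume $S\ge2$. After translating and scaling, the ball is the unit ball. For two of the points $v\ne v'$, the Gram determinant of $(v,1)$ and $(v',1)$ is
\[
\|v\|^2\|v'\|^2-\langle v,v'\rangle^2+\|v-v'\|^2\ge u^2 .
\]
Both vectors have squared norm at most $2$, so the sine of their angle is at least $u/2$. A standard Gaussian linear form on $\R^{n+1}$ gives them opposite signs with probability equal to the angle divided by $\pi$, which is at least $u/7$.

Take $J=\lceil14u^{-1}\log S\rceil$ independent forms. Since $\binom S2e^{-Ju/7}<1$, some realization separates all pairs. Composing these forms with $a\mapsto(P(a),1)$ gives $J$ polynomials with at least $S$ sign vectors. By \eqref{eq:warren} with $\beta=u/28$,
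\[
\log S\le N\log(224e\nu/u)+\tfrac12\log S+1 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:global}
For any inputs $x_1,\dots,x_n$,
\[
\EE\sup_{B\in\CB,\ \nh g\le1}\Bigl|\sum_i\gamma_ig(Bx_i)\Bigr|\le C\sqrt n .
\]
\end{lem}
\begin{proof}
We follow \cite{maurer}. Let $W=\{(Bx_1,\dots,Bx_n):B\in\CB\}\subset Z^n$ and $X_z=\nh{\sum_i\gamma_ik_{z_i}}$. The quantity to be bounded is $\EE\sup_{z\in W}X_z$. By 1.2, the map $z\mapsto k_z$ is bounded and Lipschitz on $Z$, with constants at most $C$.

A centered finite-dimensional Gaussian vector $Y$ satisfies $\bigl\|\|Y\|\bigr\|_{\psi_2}\le2(\EE\|Y\|^2)^{1/2}$. To see this, diagonalize its covariance and use Jensen's inequality with $\EE e^{\gamma_1^2/4}=\sqrt2$. Applying this to $Y=\sum_i\gamma_i(k_{z_i}-k_{z_i'})$ gives $\|X_z-X_{z'}\|_{\psi_2}\le C\|z-z'\|$.

We have $0\in W$, $\EE X_0\le\kappa\sqrt n$ and $\operatorname{diam}W\le2\sqrt n$. With independent standard Gaussian vectors $G_i\in\R^d$,
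\[
\omega(W)\le\sqrt d\;\EE\Bigl\|\sum_iG_ix_i^\top\Bigr\|_F\le d\sqrt n .
\]
Integrating \eqref{eq:tal} completes the proof.
\end{proof}

From now on, fix $\lambda\in(0,1]$ and define the penalized error on the sample,
\[
\Delta(B,g)=\|g\circ B-f_*\|_m^2+\lambda\nh g^2 .
\]

\begin{lem}\label{lem:local}
Fix the inputs and $t>0$. If $W_t=\{(g(Bx_i))_{i\le m}:\Delta(B,g)\le t^2\}$ is nonempty, then $\omega(W_t)\le Ct\sqrt{m\CN(\lambda)}$.
\end{lem}
\begin{proof}
The pairs in question have $\nh g\le t/\sqrt\lambda$. Hence Lemma~\ref{lem:global} gives $\omega(W_t)\le Ct\sqrt{m/\lambda}$.

Next let $u\in(0,1]$, measure distances in $\|\cdot\|_m$, and apply Lemma~\ref{lem:poly} with $\mu=u^2\lambda$. Each element of $W_t$ is within $ut$ of a point of a polynomial image, and that point is within $2t$ of $(f_*(x_i))_i$. Apply Lemma~\ref{lem:pack} to a maximal $ut$-separated set of such points in each image. It follows that $W_t$ has a cover of radius $2ut$ whose log-cardinality is at most
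\[
C\CK(u^2\lambda)\log(e/u)\le C\CK(\lambda)u^{-2p}\log(e/u).
\]
Since $p<1$, Dudley's inequality yields
\[
\omega(W_t)\le Ct\sqrt{m\CK(\lambda)}\int_0^1u^{-p}\sqrt{\log(e/u)}\,\mathrm du\le Ct\sqrt{m\CK(\lambda)} .\qedhere
\]
\end{proof}

\subsection{Estimation error I: on the sample}

\begin{lem}\label{lem:fixed}
Condition on the inputs, and fix a pair $(B_0,g_0)$, which may depend on them. With conditional probability at least $1-\delta$, every pair with $\widehat\CR_\lambda(B,g)\le\widehat\CR_\lambda(B_0,g_0)+1/m$ satisfies
\[
\Delta(B,g)\le2\Delta(B_0,g_0)+C\,\frac{\CN(\lambda)+\tau}m .
\]
\end{lem}
\begin{proof}
Write $f=g\circ B$, $f_0=g_0\circ B_0$ and $\Delta_0=\Delta(B_0,g_0)$. The variables $\xi_i=y_i-f_*(x_i)$ are conditionally independent, centered and bounded by $2M$. Expanding the squares gives
\begin{equation}\label{eq:basic}
\Delta(B,g)\le\Delta_0+\frac1m+\frac2m\sum_i\xi_i(f-f_0)(x_i).
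\end{equation}
Let $t_0^2=2\Delta_0+2/m+C_1(\CN(\lambda)+\tau)/m$ and $t_j=2^jt_0$, with $C_1$ to be chosen. The set $W_{t_j}$ contains $(f_0(x_i))_i$ and has diameter at most $2t_j\sqrt m$. For each $j\ge1$, apply \eqref{eq:tal} to $v\mapsto\sum_i\xi_iv_i$ on $W_{t_j}$, with $u^2=\tau+j$. The failure probabilities sum to at most $\delta$. Outside these events, Lemma~\ref{lem:local} gives, for all $j\ge1$,
\[
\sup_{\Delta(B,g)\le t_j^2}\frac2m\sum_i\xi_i(f-f_0)(x_i)\le Ct_j\sqrt{\frac{\CN(\lambda)+\tau+j}m}\le\frac{C\sqrt{1+j}\;t_jt_0}{\sqrt{C_1}}\le\frac{t_j^2}8,
\]
provided that $C_1$ is large enough. If $t_{j-1}^2<\Delta(B,g)\le t_j^2$ for some $j\ge1$, then \eqref{eq:basic} gives $\Delta(B,g)\le t_0^2/2+t_{j-1}^2/2\le t_{j-1}^2$, a contradiction. Hence $\Delta(B,g)\le t_0^2$.
\end{proof}

\subsection{Estimation error II: from the sample to the population}

\begin{lem}\label{lem:iso}
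For $n\ge3$ independent inputs, with probability at least $1-\delta$, all functions $f=g\circ B-g'\circ B'$ with $B,B'\in\CB$ and $g,g'\in\CH$ satisfy
\[
\nr f^2\le2\|f\|_n^2+C\tau\,\frac{\log^3n}n\,(\nh g+\nh{g'})^2 .
\]
\end{lem}
\begin{proof}
By homogeneity, it suffices to consider $\nh g+\nh{g'}=1$. This class is bounded by $\kappa$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so Lemma~\ref{lem:global} gives $\mathfrak R_n\le C/\sqrt n$. Now apply \eqref{eq:sst}.
\end{proof}

The penalty absorbs the last term only when $\lambda$ is at least of order $\log^3m/m$. For truncated predictors, the following bound holds at every $\lambda\in(0,1]$.

\begin{lem}\label{lem:block}
With probability at least $1-\delta$, every $(B,g)\in\CB\times\CH$ satisfies
\[
\nr{T_M(g\circ B)-f_*}^2\le C\Bigl(\Delta(B,g)+\frac{\CK(\lambda)+\tau}m\Bigr).
\]
\end{lem}
\begin{proof}
Put $b=2M$. Fix an integer $1\le J\le m$, let $n=\lfloor m/J\rfloor\ge m/(2J)$, and choose disjoint blocks $I_1,\dots,I_J$ of $n$ sample indices each. Let $E_J$ be the event that some $f=g\circ B$ satisfies
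\begin{equation}\label{eq:bad}
m\Delta(B,g)\le b^2J/32\qquad\text{and}\qquad n\nr{T_Mf-f_*}^2>100b^2 .
\end{equation}

\emph{Step 1: a second sample.} Draw an independent copy of each block. Define
\[
F_j(f)=\frac1b\Bigl(\sum_{i\in I_j}(f(x_i)-f_*(x_i))^2\Bigr)^{1/2},
\]
and define $F_j'(f)$ in the same way on the copy of block $j$. These definitions also apply to any vector of values at the $2Jn$ points.

On $E_J$, fix $f$ as in \eqref{eq:bad}. Since $\sum_jF_j(f)^2\le J/32$, at most $J/32$ indices have $F_j(f)>1$. The function $(T_Mf-f_*)^2/b^2$ takes values in $[0,1]$, and its sum over the copy of block $j$ is at most $F_j'(f)^2$. Given the first sample, this sum has mean $a>100$ and variance at most $a$. By Chebyshev's inequality,
\[
\PP\{F_j'(f)<3\}\le a/(a-9)^2<1/64 .
\]
By Markov's inequality, with probability at least $1/2$, at most $J/32$ indices have $F_j'(f)<3$. Hence $\PP(E_J)\le2\PP(E_J')$, where $E_J'$ is the event that some $f=g\circ B$ satisfies $m\lambda\nh g^2\le b^2J/32$ and
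\[
F_j(f)\le1,\quad F_j'(f)\ge3\qquad\text{for at least }15J/16\text{ indices }j .
\]

\emph{Step 2: polynomial approximation.} Apply Lemma~\ref{lem:poly} with $\mu=\lambda$ to the $2Jn\le2m$ points. A function $f$ as in $E_J'$ has an approximant $v$ whose total squared error is at most $2m\lambda\nh g^2\le b^2J/16$. The Euclidean error is then at least $b$ on at most $J/16$ of the $2J$ blocks. Consequently,
\begin{equation}\label{eq:pattern}
F_j(v)<2<F_j'(v)\qquad\text{for at least }7J/8\text{ indices }j .
\end{equation}

\emph{Step 3: counting.} Exchange each block with its copy independently with probability $1/2$. This preserves the joint law. Condition on the points before the exchange and build $\CP$ from them. Its approximation property is unaffected by the exchange.

For each $P\in\CP$, the $2J$ functions $F_j(P(\cdot))^2-4$ and $F_j'(P(\cdot))^2-4$ are polynomials of degree at most $2\ell+2$. By \eqref{eq:warren} with $\beta=1/64$, the whole family yields at most $\exp(C\CK(\lambda)+J/32)$ sign vectors. For a fixed sign vector, the pairs are exchanged independently, and each ends in the order $(-,+)$ with probability at most $1/2$. By Hoeffding's inequality, \eqref{eq:pattern} then has probability at most $e^{-2(3/8)^2J}=e^{-9J/32}$. Thus
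\[
\PP(E_J)\le2\exp\bigl(C\CK(\lambda)-J/4\bigr).
\]

\emph{Step 4: all scales.} Let $J_0=\lceil C_2(\CK(\lambda)+\tau)\rceil$ with $C_2$ large enough. With probability at least $1-\delta$, no $E_J$ with $J_0\le J\le m$ occurs. Given $(B,g)$, take $J=\max\{J_0,\lceil32m\Delta(B,g)/b^2\rceil\}$. If $J\le m$, the second inequality in \eqref{eq:bad} must fail, so
\[
\nr{T_M(g\circ B)-f_*}^2\le200b^2J/m .
\]
If $J>m$, the same bound holds because the left-hand side is at most $b^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:trunc}}\label{app:main}

\begin{lem}\label{lem:balance}
Either $\CK(\lambda_*)\le Cm\,\CE(m,D)$ or $\lambda_*=m^{-1/(1+\theta)}$. In both cases, $\CN(\lambda_*)\le Cm\,\CE(m,D)$.
\end{lem}
\begin{proof}
Write $\CE=\CE(m,D)$. If the minimum in \eqref{eq:rate} is attained by its second entry, then $\CE=m^{-\theta/(1+\theta)}$, since $p<1$. In this case $1/\lambda_*=m^{1/(1+\theta)}=m\CE$.

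Otherwise, $m\CE\ge D\log(e+m/D^{1+r\theta})$. The inequality $\lambda_*\ge m^{-1/(\theta+p)}$ gives $\lambda_*^{-p}\le m\CE$. The inequality $\lambda_*\ge(D/m)^{1/\theta}$ gives $\lambda_*^{-1/r}/D\le(m/D^{1+r\theta})^{1/(r\theta)}$. Together these imply $\CK(\lambda_*)\le Cm\CE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g_\lambda$ be as in Lemma~\ref{lem:source} and $f_\lambda=g_\lambda\circ B_*$. Pointwise,
\[
(f_\lambda-f_*)^2\le2\kappa^2\nh{g_\lambda}^2+2M^2\le C\lambda^{\theta-1}.
\]
Since $\lambda m\ge1$, inequality \eqref{eq:bern} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:comp}
\Delta(B_*,g_\lambda)\le C\lambda^\theta+C\tau\lambda^{\theta-1}/m\le C\tau\lambda^\theta .
\end{equation}
Apply Lemma~\ref{lem:fixed} with the pair $(B_*,g_\lambda)$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:U}
U:=\Delta(\hat B,\hat g)+\Delta(B_*,g_\lambda)\le C\tau\bigl(\lambda^\theta+\CN(\lambda)/m\bigr).
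\end{equation}
By Lemma~\ref{lem:iso} and $\log^3m/m\le\lambda$, outside a further event of probability $\delta$,
\begin{equation}\label{eq:final}
\nr{\hat f_\lambda-f_\lambda}^2\le2\|\hat f_\lambda-f_\lambda\|_m^2+C\tau\lambda(\nh{\hat g}+\nh{g_\lambda})^2\le C\tau U .
\end{equation}
Combining this with $\nr{f_\lambda-f_*}^2\le R^2\lambda^\theta$ and replacing $\delta$ by $\delta/3$ proves \eqref{eq:main}.

The second claim follows from Lemma~\ref{lem:balance} and the monotonicity of $\CN$. If $\theta+p>1$, then $(\log^3m/m)^\theta\le Cm^{-\theta/(\theta+p)}\le C\CE(m,D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Suppose first that $\CK(\lambda_*)\le Cm\CE(m,D)$. By Lemmas~\ref{lem:fixed} and~\ref{lem:block}, for every $\delta$, with probability at least $1-2\delta$,
\[
\nr{T_M\hat f_\lambda-f_*}^2-C\Delta(B_*,g_\lambda)\le C\,\frac{\CK(\lambda)+\log(e/\delta)}m .
\]
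Integrate this tail bound and use $\EE\Delta(B_*,g_\lambda)\le R^2\lambda^\theta$. The expected excess risk is at most $C(\lambda^\theta+\CK(\lambda)/m)$, which is at most $C\CE(m,D)$ by \eqref{eq:scale}.

By Lemma~\ref{lem:balance}, the remaining case is $\lambda_*=m^{-1/(1+\theta)}$. Then Theorem~\ref{thm:main} applies to $\lambda$ for all $m\ge m_0(\theta)$. Truncation does not increase the excess risk, so integrating \eqref{eq:main} with $\CN(\lambda)\le2/\lambda_*$ gives the claim. For $m<m_0(\theta)$, the excess risk is at most $4M^2$, while $\CE(m,D)\ge1/m_0(\theta)$.
\end{proof}

\section{Proofs of the other results in Section~\ref{sec:res}}

\subsection{Optimality: proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a standard coordinatewise form of Fano's method. Let $d_H$ denote the Hamming distance.

\begin{lem}\label{lem:fano}
Let $K\ge2$ and $n\ge1$ be integers. Suppose that functions $f_\sigma$, $\sigma\in\{1,\dots,K\}^n$, satisfy $|f_\sigma|\le M$ on the support of $\rho_X$, and that
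\[
\nr{f_\sigma}^2=\epsilon^2\le\frac{M^2n\log K}{3m},\qquad\nr{f_\sigma-f_{\sigma'}}^2\ge2\epsilon^2\,\frac{d_H(\sigma,\sigma')}n .
\]
Let $\rho_\sigma$ have marginal $\rho_X$, outputs in $\{-M,M\}$ and regression function $f_\sigma$. Then, for every estimator $\hat f$, there is $\sigma$ such that $\nr{\hat f-f_\sigma}^2\ge\epsilon^2/40$ with $\rho_\sigma^m$-probability at least $1/20$.
\end{lem}
\begin{proof}
Draw $\sigma$ uniformly. The $\chi^2$ divergence of $\rho_\sigma$ from the corresponding law with regression function $0$ is $\epsilon^2/M^2$. It bounds the Kullback--Leibler divergence, so the mutual information $I$ between $\sigma$ and the sample is at most $m\epsilon^2/M^2\le\frac n3\log K$.

Let $f_{\hat\sigma}$ be a member of the family nearest to $\hat f$, and put $a=\EE\,d_H(\hat\sigma,\sigma)/n$. Independence of the $\sigma_j$, Fano's inequality and concavity of the binary entropy $H_2$ give
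\[
\frac In\ge\frac1n\sum_jI(\sigma_j;\hat\sigma_j)\ge(1-a)\log K-H_2(a).
\]
Since $H_2(1/10)<0.47\log2$, this forces $a>1/10$. Thus $d_H(\hat\sigma,\sigma)\ge n/20$ with probability at least $1/20$. On this event, $\nr{\hat f-f_\sigma}^2\ge\frac14\nr{f_{\hat\sigma}-f_\sigma}^2\ge\epsilon^2/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Fix $\psi\in C^\infty(\R^d)$, supported in the open ball of radius $1/2$, with $\psi(0)=1$. For $h\in(0,1]$, let $Z_h=h\mathbb Z^d\cap Z$ and $\psi_v(z)=\psi((z-v)/h)$ for $v\in Z_h$. These functions have disjoint supports. We need two properties of the kernel:
\begin{enumerate}[label=(\roman*)]
\item some element of $\CH$ of norm at most $C$ agrees on $Z$ with the first coordinate $z_1$;
\item $\nh{\sum_va_v\psi_v}^2\le Ch^{-2r}\sum_va_v^2$ for all coefficients $(a_v)_{v\in Z_h}$.
\end{enumerate}

For (a), take
\[
k(z,z')=c_0^2\Bigl(z_1z_1'+h^{2r}\sum_{v\in Z_h}\psi_v(z)\psi_v(z')\Bigr).
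\]
Its RKHS consists of the functions $c_0(bz_1+h^r\sum_va_v\psi_v)$, and the norm is the least Euclidean norm of the coefficients $(b,a)$. This gives (i) and (ii). The derivatives of order $j\le\ell+1$ of $h^r\sum_va_v\psi_v$ are bounded by $Ch^{r-j}\max_v|a_v|$. Since $\min\{h^{r-\ell},h^{r-\ell-1}t\}\le t^{r-\ell}$ for $t\ge0$, condition 1.2 holds for a small $c_0$ independent of $h$.

For (b), $\CH$ is the Sobolev space $H^{r+d/2}(\R^d)$ with an equivalent norm \cite[Theorem 6.13 and Corollary 10.13]{wendland}. Since $r$ is not an integer, the Sobolev embedding into the H\"older space of order $r$ gives 1.2. A smooth cutoff gives (i). For integers $j\ge0$, disjointness of the supports gives $\|\sum_va_v\psi_v\|_{H^j}^2\le C_jh^{d-2j}\sum_va_v^2$. Interpolating between these norms gives (ii) for every $h$.

We now apply Lemma~\ref{lem:fano} to three families $f_\sigma=g_\sigma\circ B_\sigma$. In each, $\epsilon^2=c_1n\log K/m$ for a small constant $c_1$. By Lemma~\ref{lem:source}(b), the source condition holds as soon as
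\begin{equation}\label{eq:check}
\Theta:=\epsilon^2\max_\sigma\bigl(\nh{g_\sigma}^2/\epsilon^2\bigr)^\theta\le R^2 .
\end{equation}
When $K=2$, we index by signs. We write $e_j$ for the standard basis of $\R^D$.

\emph{Unknown link.} Let $h=m^{-1/(\theta(2r+d)+d)}$, $K=2$ and $n=|Z_h|$, so that $ch^{-d}\le n\le Ch^{-d}$. Let $x$ be uniform on $Z_h\times\{0\}$, $B_\sigma=(I_d\ \ 0)$ and $g_\sigma=\epsilon\sum_v\sigma_v\psi_v$. Then $f_\sigma(v,0)=\epsilon\sigma_v$, and $\epsilon^2$ is of order $c_1h^{\theta(2r+d)}=c_1m^{-\theta/(\theta+p)}$. By (ii), $\Theta\le C\epsilon^2h^{-\theta(2r+d)}\le Cc_1$.

\emph{Unknown direction, linear link.} Let $K=2$ and $n=\min\{D,\lfloor m^{1/(1+\theta)}\rfloor\}$, and let $x$ be uniform on $\{e_1,\dots,e_n\}$. Let $B_\sigma$ have first row $(\sigma/\sqrt n,0)$ and all other rows zero. By (i), choose $g_\sigma$ equal to $\epsilon\sqrt n\,z_1$ on $Z$, with norm at most $C\epsilon\sqrt n$. Then $f_\sigma(e_j)=\epsilon\sigma_j$ and $\Theta\le C\epsilon^2n^\theta\le Cc_1$. Here $\epsilon^2$ is of order $c_1\min\{D/m,m^{-\theta/(1+\theta)}\}$.

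\emph{Unknown direction, localized link.} Put $A=m/D^{1+r\theta}$ and suppose that $A\ge4^{r+1}$. Let
\[
K=\lfloor A^{1/(2r+2)}\rfloor\ge2,\qquad n=D-1,\qquad h=\frac1{4K\sqrt n}.
\]
Let $x$ be uniform on the points $x_{j,t}=\frac12e_j-2th\,e_D$, for $1\le j\le n$ and $1\le t\le K$. Let $B_\sigma$ have first row $(2h\sigma_1,\dots,2h\sigma_n,\frac12)$ and all other rows zero. These points and rows have norm at most one, and $B_\sigma x_{j,t}=(h(\sigma_j-t),0,\dots,0)$. With $g_\sigma=\epsilon\sqrt K\,\psi_0$, we obtain
\[
f_\sigma(x_{j,t})=\epsilon\sqrt K\,\mathbf 1\{t=\sigma_j\}.
\]
Thus $\nr{f_\sigma}^2=\epsilon^2$ and $\nr{f_\sigma-f_{\sigma'}}^2=2\epsilon^2d_H(\sigma,\sigma')/n$. Since $K^{2r+1}\log K\le A$, we have $K\epsilon^2\le c_1DA/m\le c_1$. Moreover, by (ii),
\[
\Theta\le C\epsilon^2(Kh^{-2r})^\theta\le Cc_1\,\frac{D^{1+r\theta}K^{2r+1}\log K}m\le Cc_1 .
\]
Here $\epsilon^2$ is of order $c_1\frac Dm\log(e+A)$.

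For small $c_1$, all three families satisfy \eqref{eq:check} and the hypotheses of Lemma~\ref{lem:fano}. If $A<4^{r+1}$, the logarithm in \eqref{eq:rate} is bounded, and the first two families suffice. In every case, one of the families has $\epsilon^2\ge c\,\CE(m,D)$. This proves (b). For (a), use the value of $h$ belonging to that family, with $h=1$ for the second one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $h=m^{-1/2}$ and $a=c_1h^\theta$. Let $\rho_X$ put mass $(1-1/m)/2$ on each of $\pm he_1$ and mass $1/(2m)$ on each of $\pm e_1$. Set $y=f_*(x)$, where $f_*(te_1)=(a/h)\,t(1-t^2)$. Then $|y|\le a$. A smooth cutoff shows that $f_*=g\circ B_*$ with $B_*=(I_d\ \ 0)$ and $\nh g\le Ca/h$. By Lemma~\ref{lem:source}(b), this law belongs to $\mathfrak P(k,D)$ for small $c_1$.

With probability $(1-1/m)^m\ge1/4$, neither of $\pm e_1$ is sampled. On this event, for every $\lambda$,
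\[
\hat f_\lambda(te_1)=\alpha_1\phi(\beta|t-h|)+\alpha_2\phi(\beta|t+h|)
\]
for some $\alpha_1,\alpha_2\in\R$ and $\beta=\|\hat Be_1\|\le1$. Let $o(t)$ be the odd part of this function of $t$. Then
\begin{align*}
o(h)&=\tfrac12(\alpha_1-\alpha_2)\bigl(\phi(0)-\phi(2\beta h)\bigr),\\
o(1)&=\tfrac12(\alpha_1-\alpha_2)\bigl(\phi(\beta-\beta h)-\phi(\beta+\beta h)\bigr).
\end{align*}
Since $r>1$, the function $-\phi'(t)/t=t^{r-1}K_{r-1}(t)$ extends to a continuous positive function on $[0,2]$. The two differences above are therefore of order $\beta^2h^2$ and $\beta^2h$, respectively, and $|o(1)|\ge c|o(h)|/h$. As $f_*$ is odd and $\rho_X$ is symmetric,
\begin{align*}
\nr{\hat f_\lambda-f_*}^2&\ge\tfrac12\bigl(o(h)-a(1-h^2)\bigr)^2+o(1)^2/m\\
&\ge\tfrac12\bigl(o(h)-a(1-h^2)\bigr)^2+c\,o(h)^2\ge c\,a^2 .
\end{align*}
Since $a^2=c_1^2m^{-\theta}$, the proof is complete.
\end{proof}

\subsection{Nystr\"om approximation: proof of Theorem~\ref{thm:nys}}\label{app:nys}

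\begin{proof}
By exchangeability, we may take the centers to be $x_1,\dots,x_{\tilde m}$. Let $g_0$ be the projection of $g_\lambda$ onto $\operatorname{span}\{k_{B_*x_i}:i\le\tilde m\}$, and let $w=(g_\lambda-g_0)\circ B_*$. The function $w$ vanishes at the centers. Lemma~\ref{lem:iso} with $n=\tilde m$ gives, with probability at least $1-\delta$,
\[
\nr w^2\le C\tau\lambda\nh{g_\lambda}^2\le C\tau\lambda^\theta .
\]
The other inputs are independent of $w$, and $w^2\le C\lambda^{\theta-1}$. By \eqref{eq:bern}, applied conditionally on the centers, $\|w\|_m^2\le C\tau\lambda^\theta$ outside a further event of probability $\delta$. Together with \eqref{eq:comp} and $\nh{g_0}\le\nh{g_\lambda}$, this gives $\Delta(B_*,g_0)\le C\tau\lambda^\theta$.

The pair $(B_*,g_0)$ is feasible and depends only on the inputs. Lemma~\ref{lem:fixed} therefore gives \eqref{eq:U} for the Nystr\"om pair, and \eqref{eq:final} applies unchanged. Rescaling $\delta$ completes the proof.
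\end{proof}

\subsection{Adaptivity: proof of Theorem~\ref{thm:cv}}\label{app:cv}

\begin{proof}
Let $\hat f_{d,\lambda}$, $(d,\lambda)\in\Gamma$, denote the truncated candidates. Since they and the outputs are bounded by $M$, the hold-out inequality \cite[Theorem 7.1]{gkkw} gives
\[
\EE\nr{\hat f_{\rm cv}-f_*}^2\le2\min_{(d,\lambda)\in\Gamma}\EE\nr{\hat f_{d,\lambda}-f_*}^2+CM^2\,\frac{1+\log|\Gamma|}m .
\]
As $|\Gamma|\le(m+1)^2$, the last term is at most $Cm^{-\theta/(\theta+p)}\le C\CE(m,D)$. We have $m^{-1/(\theta+p)}\le\lambda_*\le1$. Hence, for $m\ge m_0(d_*,r,\theta)$, the grid contains a pair $(d_*,\lambda)$ with $\lambda\in[\lambda_*/2,\lambda_*]$, and Theorem~\ref{thm:trunc} bounds the minimum. For smaller $m$, the trivial bound $4M^2$ suffices.
\end{proof}

\end{document}
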